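# How Often Must a Lifelong Agent Plan? Tight Bounds Without Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many planning calls lifelong reinforcement learning needs in a linear Markov decision process with adversarially ordered tasks. Earlier work obtains $\sqrt K$ regret over $K$ episodes with $O(\log K)$ calls under a completeness assumption, and leaves lower bounds open. We assume only that a given class of multi-task policies contains an optimal one. Suppose the agent makes $P$ planning calls, and otherwise evaluates the rewards and policies at most $m$ times per episode. We prove that the minimax regret is

$$\tilde\Theta\Big(\sqrt K+m^{-1/6}(K/P)^{2/3}\Big),$$

up to factors polynomial in the dimension, horizon, number of actions and description lengths. Thus $\sqrt K$ regret is attainable exactly when $mP^4\gtrsim K$. For an agent that normally responds in polylogarithmic time, about $K^{1/4}$ planning calls are necessary and sufficient. The lower bound is information-theoretic, and allows calls of unlimited computational power at times of the agent's choosing. In contrast, if a given class contains the optimal multi-task *value function*, then $O(\log K)$ calls suffice, again without completeness.

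## 1 Introduction

An agent that meets a new task can respond in two ways. It can plan, going through its accumulated experience with the new reward in mind. Or it can run a *student*, a compact multi-task policy distilled from earlier planning. Planning becomes slower as experience grows, so a long-lived agent should rely mostly on its student. The difficulty is that the student must also explore the environment, on tasks that neither it nor the planner has seen.

Amani, Yang and Cheng (2022) formalized this problem for tasks that share unknown linear dynamics and differ in their known rewards. They asked for low regret and few planning calls on any sequence of tasks and initial states. Their algorithm UCBlvd has $\tilde O(\sqrt K)$ regret and makes $O(dH\log K)$ calls, where $d$ is the feature dimension and $H$ the horizon. It relies on a completeness assumption: the backup of every optimistic value function of a certain form, exploration bonus included, must be linear in known task features. They left open the problem of proving an information-theoretic lower bound on the number of planning calls.

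The least that distillation can require is that a good student exists. We ask how much planning is needed when nothing more is assumed. The answer depends on what the student represents.

1. **Value students.** If a known class contains the optimal multi-task action-value function, then $O(dH\log K)$ calls give $\tilde O(\sqrt K)$ regret (Theorem 1). The prefactor is polynomial for linear classes and exponential in $H$ for arbitrary ones.
2. **Policy students.** If a known class contains an optimal multi-task policy, then about $P$ calls and about $m$ operations in each other episode give regret $\tilde O(\sqrt K+m^{-1/6}(K/P)^{2/3})$ (Theorem 2). The class and the rewards are arbitrary, and all prefactors are polynomial.
3. **A matching lower bound.** No agent with black-box access to the rewards and policies improves on this trade-off, even with $d=3$, $H=2$ and a task sequence fixed in advance (Theorem 3).

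To our knowledge, this is the first polynomial lower bound on planning calls whose times the agent may choose adaptively. It also gives an exponential separation, in the number of calls, between distilling values and distilling policies.

The exponents have a short explanation. With $m$ operations, the agent can improvise a policy that is $m^{-1/2}$-optimal for the current task. Learning the dynamics to accuracy $\epsilon$ with such policies costs regret $m^{-1/2}\epsilon^{-2}$. Further exploration has to be done by a student, but finding one that explores well on the current tasks takes a planning call. The resulting delay of $K/P$ episodes costs $\epsilon K/P$. Balancing the two costs gives the rate.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|y\|_M=\sqrt{y^\top My}$. The letters $C,c$ denote positive absolute constants, and $\operatorname{clip}$ is projection onto $[0,2H]$. Throughout, $\iota=\log(3dHK)$.

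### 2.1 Problem Formulation

**Contextual MDP.** There is a countable state space $\mathcal S$, a set $\mathcal A$ of $A$ actions, and a finite set $\mathcal W$ of tasks. Our bounds depend only on $\log|\mathcal W|$. At step $h\in[H]$, the transition kernel $\mathbb P_h$ is unknown and common to all tasks. The reward $r_h(s,a,w)\in[0,1]$ is an arbitrary function. A multi-task policy consists of maps $\pi_h:\mathcal S\times\mathcal W\to\mathcal A$. We write $V^\pi_h,V_h^*,Q_h^*$ for the usual value functions, and $\mathbb E_\pi$ for the expectation over one trajectory of $\pi$.

**Interaction protocol.** In episode $k$, an adversary reveals $x_k=(s_1^k,w^k)$. It may use the MDP and all past trajectories, but not the agent's private randomness. The agent then acts for $H$ steps, observing states and rewards. Its regret is

$$R_K=\mathbb E\sum_{k=1}^K\Big[V_1^*(x_k)-\sum_{h=1}^Hr_h(s_h^k,a_h^k,w^k)\Big].$$

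**Planning calls.** The reward function and the student class are given as black boxes.

- An *evaluation* returns one reward $r_h(s,a,w)$, or the output of one named student at one input.
- A *planning call* is an arbitrary randomized computation. It reads the agent's history and the complete tables of both black boxes, and returns a message. It does not see $\mathbb P$ or future tasks. It may be made at any moment.

An *$(m,P,B)$-agent* makes at most $P$ planning calls, each returning $B$ bits, and at most $m$ evaluations per episode outside these calls. It remembers everything it has seen, and all other computation is free.

The bound $B$ only prevents a call from copying out the tables. One may think of $B=K^2$. Free computation strengthens the lower bound, and our algorithms do not exploit it between calls.

### 2.2 Assumptions

**Assumption 1 (Linear MDP).** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$ such that $\mathbb P_h(s'|s,a)=\langle\phi(s,a),\mu_h(s')\rangle$. Moreover, $\|\sum_{s'}f(s')\mu_h(s')\|_2\le\sqrt d$ for all $f:\mathcal S\to[0,1]$.

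Each upper bound uses one of the next two assumptions, which also define a description length $\ell$.

**Assumption 2 (Value realizability).** The students form a class $\mathcal F$ of $[0,H]$-valued functions $Q=(Q_h(s,a,w))_{h\le H}$, and $Q^*\in\mathcal F$. Put $\ell=\log(|\mathcal W|\mathcal N)$, where $\mathcal N$ bounds the sup-norm $(1/K)$-covering number of $\{Q_h:Q\in\mathcal F\}$ for every $h$.

**Assumption 3 (Policy realizability).** The students form a finite family $\Pi$ of multi-task policies, and some $\pi^*\in\Pi$ has $V_1^{\pi^*}(s,w)=V_1^*(s,w)$ for all $(s,w)$. Put $\ell=\log(|\mathcal W||\Pi|)$.

**Example 1.** The completeness assumption of Amani et al. (2022) implies Assumption 2 with a linear class. Setting its bonus coefficient to zero and inducting backward shows that $Q_h^*$ is linear in their $d'$-dimensional task features, with bounded coefficients. Then $\log\mathcal N=O(d'\log(d'HK))$. Assumption 3 covers, for instance, any finite-precision network architecture that can express an optimal policy.

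## 3 A Warm-up: Value Distillation Without Completeness

### 3.1 Algorithmic Notations

Let $\phi_h^\tau=\phi(s_h^\tau,a_h^\tau)$ and $\Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau\phi_h^{\tau\top}$. The agent keeps snapshots $\Lambda_h$ of these matrices. A *refresh* occurs at $k=1$ and whenever $\det\Lambda_h^k>2\det\Lambda_h$ for some $h$. It resets all snapshots to their current values.

If the last refresh was at episode $\tilde k$, define

$$\widehat{\mathbb P}_hf(s,a)=\phi(s,a)^\top\Lambda_h^{-1}\sum_{\tau<\tilde k}\phi_h^\tau f(s_{h+1}^\tau),\qquad u_h(s,a)=\|\phi(s,a)\|_{\Lambda_h^{-1}}.$$

The uncertainty of a trajectory is $U=\sum_hu_h(s_h,a_h)$. The confidence radius is $\beta=c_\beta H\sqrt{d^2\iota+\ell}$, for a large absolute constant $c_\beta$.

### 3.2 Details and Theoretical Analysis

For $Q\in\mathcal F$, let $V_h^Q=\max_aQ_h$ and $V^Q_{H+1}=0$. The *gap* of an action is $V_h^Q-Q_h$. Call $Q$ *consistent* if

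$$\big|Q_h(s,a,w)-r_h(s,a,w)-\widehat{\mathbb P}_h[V_{h+1}^Q(\cdot,w)](s,a)\big|\le\beta u_h(s,a)\quad\text{for all }h,s,a,w.$$

**Algorithm 1.** At each refresh, a planning call finds the set $\mathcal C$ of consistent functions. If there are none, it takes $\mathcal C=\mathcal F$. The agent then follows one of two rules.

*Rule (a), for classes in which $\{Q_1:Q\in\mathcal F\}$ lies in a space of dimension $d'\ge1$.*

1. The call returns $Q^0,\dots,Q^{d'}\in\mathcal C$ such that every $Q\in\mathcal C$ satisfies $Q_1-Q_1^0=\sum_ic_i(Q_1^i-Q_1^0)$ with $|c_i|\le2$. Such a barycentric spanner exists for every bounded set (Awerbuch and Kleinberg, 2008).
2. Given $x_k$, let $M(a)$ and $M'(a)$ be the maximum and minimum of $Q_1^i(s_1^k,a,w^k)$ over $i$. Play the action maximizing $M(a)+2d'(M(a)-M'(a))$.
3. For the rest of the episode, act greedily for a function $Q^i$ attaining $M(a)$.

*Rule (b), for any class.*

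1. The call returns one $Q\in\mathcal C$. Let $t=\beta\sqrt{A^HHd/K}$ and $J=\max\{0,\lceil\log_2(H/t)\rceil\}$.
2. In each episode, draw level $j\in[J]$ with probability $2^{-j-1}$, and level $0$ otherwise.
3. At every step, choose uniformly among the actions with gap at most $2^jt$.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 makes at most $1+dH\log_2(1+K)$ planning calls.*

*(a) Rule (a) uses $(d'+H)A$ evaluations per episode and has $R_K\le Cd'\beta H\sqrt{dK\iota}$.*

*(b) Rule (b) uses $HA$ evaluations per episode and has $R_K\le C\beta\iota\sqrt{A^HH^3dK}$.*

The proof is in Appendix A. Part (a) shows that completeness is not needed for the planning-call bound of UCBlvd. The price is an extra factor $d'$ in the regret and a planning problem that is no longer convex.

Both rules exploit the fact that a value function reports the cost of each deviation from its greedy action. A policy gives no such information, and this changes the answer.

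## 4 Lifelong Policy Distillation

### 4.1 Enabling Exploration by the Student

Suppose the planner has an interval of width $g(\pi)$ around the value of each policy, and discards the policies that are provably suboptimal. Any survivor $\pi$ then has regret at most $g(\pi)+g(\pi^*)$.

The first term is the uncertainty of the policy being run, and it sums to $\tilde O(\sqrt K)$. To control the second term, we run exponential weights over the survivors, with *width as the gain*. A constant-factor guarantee is enough here. Updating once every $L$ episodes therefore costs only $L\log|\Pi|$ times the largest value of $g(\pi^*)$.

The student is used only after two tests certify that $g(\pi^*)$ is small. The first ignores the task and detects rare visits to very uncertain features. The second plans for the task on a small buffer and detects the remaining uncertainty. When a test fails, it supplies an exploration policy.

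### 4.2 Details of the Algorithm

Given integers $m,P\in[K]$, set

$$L=\lceil K/P\rceil,\quad\gamma=m^{-1/2},\quad\lambda=(\gamma^2L)^{1/3},\quad\zeta=\frac{\beta\gamma}{\lambda^2},\quad\epsilon=\frac{68\beta^2H\gamma}{\lambda},\quad\tilde\beta=c_\beta d^3H\iota^2.$$

For a reward $\rho_h\in[0,2]$, an estimated backup $\mathbb B_h$ and a width $\omega_h$, we use the recursions

$$Q_h^\pm=\operatorname{clip}\big(\rho_h+\mathbb B_hV_{h+1}^\pm\pm\beta\omega_h\big),\qquad V_{H+1}^\pm=0.\tag{1}$$

In the *policy form*, $V_h^\pm(s)=Q_h^\pm(s,\pi_h(s,w))$ for a given $\pi$. In the *control form*, $V_h^\pm(s)=\max_aQ_h^\pm(s,a)$.

**Survey values.** The agent keeps functions $W_h(s,a)$, initially equal to $1$. Put $W_h(s)=\max_aW_h(s,a)$ and $W_{H+1}=0$. It also keeps weighted Gram matrices

$$\Sigma_h^k=I+\sum_{\tau<k}\phi_h^\tau\phi_h^{\tau\top}/\sigma_h^\tau,$$

with snapshots $\Sigma_h$. Here $\sigma_h^\tau$ is the value at $(s_h^\tau,a_h^\tau)$, during episode $\tau$, of

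$$\sigma_h=\max\{W_h,\,v_h,\,1/K\},\qquad v_h=\|\phi\|_{\Sigma_h^{-1}}.$$

A refresh is now also triggered by $\det\Sigma_h^k>2\det\Sigma_h$. At a refresh in episode $\tilde k$, after resetting the snapshots, the agent sets, for $h=H,\dots,1$,

$$W_h\leftarrow\min\Big\{W_h,\ \max\big\{0,\ u_h^2/H+\widetilde{\mathbb P}_hW_{h+1}+\tilde\beta v_h\big\}\Big\},\tag{2}$$

where $\widetilde{\mathbb P}_hf=\phi^\top\Sigma_h^{-1}\sum_{\tau<\tilde k}\phi_h^\tau f(s_{h+1}^\tau)/\sigma_h^\tau$.

**The small buffer.** For each $h$ the agent keeps a buffer of transitions. Let $\Gamma_h$ be $I$ plus its Gram matrix, $z_h=\|\phi\|_{\Gamma_h^{-1}}$, and $\check{\mathbb P}_h$ the ridge-regression backup on this buffer. A new transition is stored exactly when $z_h(s_h^k,a_h^k)>\gamma$.

For the current task, run the control form of (1) with $(\check{\mathbb P}_h,z_h)$ twice. The upper recursion uses reward $r_h+\min\{1,\lambda u_h\}$, and the lower recursion uses reward $r_h$. Let

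$$\Delta_k=V_1^+(s_1^k)-V_1^-(s_1^k).$$

**Survivors and scores.** For $\pi\in\Pi$, let $\overline V^\pi(x)$ and $\underline V^\pi(x)$ be the first-step values given by the policy form of (1) with $(r_h,\widehat{\mathbb P}_h,u_h)$. At each refresh, permanently remove every $\pi$ with $\overline V^\pi(x)<\underline V^{\pi'}(x)$ for some $x$ and some $\pi'\in\Pi$. Skip the removal if nothing would survive.

Let $g_k(\pi)=\overline V^\pi(x_k)-\underline V^\pi(x_k)$, using the snapshots of episode $k$, and let $\bar g_k(\pi)$ be its projection onto $[0,\epsilon]$. The score $G(\pi)$ is the sum of $\bar g_k(\pi)$ over past student episodes. These quantities are computed only inside planning calls.

**Algorithm 2.** In episode $k$:

1. If a refresh is due or $L$ divides $k-1$, make a planning call. It performs the refresh, if one is due. It then returns a new list of $L$ independent samples from the distribution $q(\pi)\propto\exp(G(\pi)/(\epsilon L))$ on the survivors.
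2. **Survey.** If $W_1(s_1^k)>\zeta$, act greedily for $W$.
3. **Improvise.** Otherwise compute $\Delta_k$. If $\Delta_k>16\beta H\gamma$, act greedily for the small-buffer function $Q^+$.
4. **Student.** Otherwise run the next unused policy on the list.
5. In every case, update the Gram matrices and the small buffer.

### 4.3 Theoretical Analysis

**Theorem 2.** *Under Assumptions 1 and 3, Algorithm 2 makes at most $P+1+3dH\log_2(1+K)$ planning calls. Outside them, it uses $O(mdHA\iota)$ evaluations and $m\cdot\mathrm{poly}(d,H,A,\iota)$ arithmetic operations per episode. Its regret satisfies*

$$R_K\le C\sqrt{(d^3\iota+d\ell)H^4K\iota}+CH^4(d^6\iota^5+\ell^2)\,m^{-1/6}(K/P)^{2/3}.$$

The first term has the form of the UCBlvd bound, with description length in place of task-feature dimension. The survey values depend only on the history, so the only message a call must return is a list of at most $K$ policy names.

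### 4.4 Proof Sketch of Theorem 2

Let $\mathcal E_k$ be the event, defined in Appendix D, that all regression estimates formed up to the start of episode $k$ are accurate. The next three lemmas concern only episodes in which $\mathcal E_k$ holds. They are proved in Appendix B.

**Lemma 1 (Survey).** *Every policy $\pi$ satisfies $\mathbb E_\pi\sum_hu_h^2\le HW_1(s_1^k)$. The expected number of survey episodes is at most $CH^2\tilde\beta^2d\iota/\zeta$.*

**Lemma 2 (Improvisation).** *We have $\mathbb E_{\pi^*}\sum_h\min\{1,\lambda u_h\}\le\Delta_k$. Improvised episodes have total expected regret at most $C\beta H\sqrt{dK\iota}+CHd\iota\lambda^2/(\beta\gamma)$.*

**Lemma 3 (Student).** *In student episodes, $g_k(\pi^*)\le\epsilon$. These episodes have total expected regret at most $C\beta H\sqrt{dK\iota}+\epsilon L\log|\Pi|$.*

Apart from the $\sqrt K$ terms, exploration costs order $\lambda^2/\gamma$ and delay costs order $\gamma L/\lambda$. Our choice of $\lambda$ makes both equal to $\gamma^{1/3}L^{2/3}$.

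## 5 A Lower Bound on the Number of Planning Calls

**Theorem 3.** *Let $K\ge2$, $m,P\in[K]$ and $B\ge1$. For every $(m,P,B)$-agent, there is an instance satisfying Assumptions 1 and 3, with $d=A=3$, $H=2$ and $\ell\le C\log(KB)$, on which*

$$R_K\ge c\max\Big\{\sqrt K,\ (m\log K)^{-1/6}(K/P)^{2/3}\Big\}.$$

*The initial state is constant and the task sequence is fixed in advance.*

In the construction, each task has a safe action and two risky ones. Only the risky actions give information about the dynamics. One of them is costly, and $m$ evaluations cannot reliably tell which.

Tasks arrive in $8P$ blocks. In at most one block, the better risky action has a small advantage over the safe one, and some student identifies it. Finding out whether the current block has such a student takes a planning call. The agent must therefore either pay for exploration without a student or probably miss that block. The proof is in Appendix C.

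Theorems 2 and 3 together give the following.

**Corollary 1.** *Consider instances satisfying Assumptions 1 and 3 with $d,H,A,\ell\le\log^2K$, and let $B=K^2$. For all $m$ and $P$ between a fixed power of $\log K$ and $K$, the minimax regret of $(m,P,B)$-agents is*

$$\tilde\Theta\Big(\sqrt K\,\max\Big\{1,\frac{K}{mP^4}\Big\}^{1/6}\Big).$$

**Remark 1.** With polylogarithmic $m$ and $P$, the optimal regret is $\tilde\Theta(K^{2/3})$. With the same resources and the same $d,H,A$ as in Theorem 3, any realizable value class of polylogarithmic description length gives $\tilde O(\sqrt K)$, by Theorem 1(b).

**Remark 2.** The cost of searching $\Pi$ does not by itself explain the lower bound. If the dynamics were known, one call would find $\pi^*$. Repeated calls are needed because the agent must explore while the tasks change.

## 6 Related Work

**Lifelong RL and contextual MDPs.** The setting and the goal of few planning calls are due to Amani et al. (2022), who build on LSVI-UCB (Jin et al., 2020). Work on multi-objective, multi-reward and contextual MDPs (Wu et al., 2021; Deng et al., 2024; Chen and Zhang, 2026) studies statistical cost. Zanette and Wainwright (2022) obtain per-step computation independent of $K$ for a single task.

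**Limited adaptivity and oracle efficiency.** Determinant doubling gives logarithmically many policy switches in linear bandits and MDPs (Abbasi-Yadkori et al., 2011; Gao et al., 2021). Polynomial lower bounds are known when update times are fixed beforehand (Wang et al., 2021), whereas Theorem 3 allows any trigger. Contextual bandit algorithms with few oracle calls (Agarwal et al., 2014; Simchi-Levi and Xu, 2022) assume i.i.d. contexts. Hazan and Koren (2016) prove black-box time lower bounds for adversarial online learning.

**Techniques.** Our consistency test resembles that of Zanette et al. (2020), and Rule (b) is a form of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Algorithm 2 uses policy elimination (Dudík et al., 2011) and exponential weights (Freund and Schapire, 1997). Its survey values combine fast-rate reward-free exploration (Ménard et al., 2021; Wagenmaker et al., 2022) with weighted regression and monotone estimates (He et al., 2023). Lemma 4 adapts a standard random-subset argument for oracles with advice (Yao, 1990; Nayebi et al., 2015).

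## 7 Discussion

Computation can be shared across tasks whenever an optimal student exists. A value student needs logarithmically many planning calls for $\sqrt K$ regret. A general policy student needs $mP^4\gtrsim K$, and this is sufficient.

These results count planning calls and do not bound the time spent inside them. Our planners search the student class and check all states and tasks, whereas UCBlvd solves a convex program. The polynomial factors in Theorem 2 are also not optimized. Two questions remain open: *1)* whether Theorem 1(a) admits a polynomial-time planner, and *2)* whether the factor $A^{H/2}$ in Theorem 1(b) can be made polynomial.

## A Proofs of Section 3

In this appendix and the next, we consider only episodes in which $\mathcal E_k$ holds. The others contribute at most $H$ to $R_K$, since $\Pr(\mathcal E_k)\ge1-1/K$.

The event $\mathcal E_k$ is determined before episode $k$. Hence, for a nonnegative trajectory statistic, the expected sum of its conditional means over the episodes considered is at most the expected sum of its realized values over all episodes. Lemma 7 bounds these realized sums.

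### Proof of Theorem 1

The number of calls follows from Lemma 7, and the number of evaluations is immediate.

By Lemma 5, $Q^*$ is consistent, and every consistent $Q$ satisfies $|Q_h-r_h-\mathbb P_hV^Q_{h+1}|\le2\beta u_h$. Let $D^Q\ge0$ be the sum of the gaps along a trajectory. Telescoping gives, for every possibly randomized policy $\pi$,

$$\big|V_1^\pi(x_k)-V_1^Q(x_k)+\mathbb E_\pi D^Q\big|\le2\beta\,\mathbb E_\pi U.\tag{3}$$

*Part (a).* Let $\pi$ be the policy executed and $a$ its first action. Apply (3) to the function that $\pi$ follows, whose later gaps vanish. Then apply it to a function attaining $M'(a)$, whose later gaps are nonnegative. This gives

$$M(a)-2\beta\,\mathbb E_\pi U\le V_1^\pi(x_k)\le M'(a)+2\beta\,\mathbb E_\pi U.$$

In particular, $M(a)-M'(a)\le4\beta\,\mathbb E_\pi U$.

By the spanner property, every action $a'$ satisfies $Q_1^*(s_1^k,a',w^k)\le M(a')+2d'(M(a')-M'(a'))$. The choice of $a$ therefore yields

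$$V_1^*(x_k)-V_1^\pi(x_k)\le(8d'+2)\beta\,\mathbb E_\pi U.$$

Summing with Lemma 7 proves (a).

*Part (b).* Let $\pi$ be the randomized policy executed, let $\pi^*$ be a deterministic optimal policy, and write $D=D^Q$. The level probabilities give $\mathbb E_\pi D\le Ht(1+J/2)$.

For any trajectory, let $j$ be the least level that permits all its actions. Then $j\le J$ and $2^jt\le2(t+D)$. The probability of this trajectory under $\pi$ is at least its probability under $\pi^*$ multiplied by

$$2^{-j-1}A^{-H}\ge\frac{t}{4A^H(t+D)}.$$

Since $2\beta U\le(t+D)+\beta^2U^2/(t+D)$, we obtain

$$\mathbb E_{\pi^*}[2\beta U-D]\le t+\frac{4A^H\beta^2}{t}\mathbb E_\pi U^2.$$

By (3), the regret of the episode is at most $\mathbb E_{\pi^*}[2\beta U-D]+\mathbb E_\pi[D+2\beta U]$. Using $U^2\le H\sum_hu_h^2$, $J\le C\iota$ and Lemma 7,

$$R_K\le H+CKHt\iota+CA^H\beta^2H^2d\iota/t+C\beta H\sqrt{dK\iota}.$$

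Substituting $t$ proves (b). ∎

## B Proofs of Section 4

### B.1 Proof of Lemma 1

We show by induction over refreshes that

$$\min\{1,\ u_h^2/H+\mathbb P_hW_{h+1}\}\ \le\ W_h\ \le\ u_h^2/H+\mathbb P_hW_{h+1}+2\tilde\beta v_h.\tag{4}$$

The functions $W_h$ and $u_h$ only decrease over time. Let $W^\tau$ denote the survey values in force during an earlier episode $\tau$. At $(s_h^\tau,a_h^\tau)$, the induction hypothesis gives

$$\mathbb P_hW_{h+1}\le\mathbb P_hW_{h+1}^\tau\le W_h^\tau\le\sigma_h^\tau.$$

Lemma 6 therefore applies to the new $W_{h+1}$. It shows that the second argument of the minimum in (2) lies between $u_h^2/H+\mathbb P_hW_{h+1}$ and the right side of (4). The old $W_h$ also satisfies the lower bound in (4), by the induction hypothesis and monotonicity. At the first refresh there are no data and the old $W_h$ equals $1$, so the same argument applies. This proves (4).

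Since $\sum_hu_h^2/H\le1$, backward induction on the lower bound gives the first claim.

For the second claim, we use

$$2\tilde\beta v_h\le\frac{W_h+1/K}{2H}+2H\tilde\beta^2\frac{v_h^2}{\sigma_h}.$$

If $\sigma_h=v_h$, the last term alone suffices. Otherwise $\sigma_h\le W_h+1/K$, and the inequality is AM–GM.

Substitute this into (4) and unroll along the greedy policy $\pi$. As $(1-\frac1{2H})^{-H}\le2$,

$$W_1(s_1^k)\le\frac1K+2\,\mathbb E_\pi\sum_h\Big[\frac{u_h^2}{H}+2H\tilde\beta^2\frac{v_h^2}{\sigma_h}\Big].$$

In a survey episode, $\pi$ is executed and the left side exceeds $\zeta$. Summing with Lemma 7 finishes the proof. ∎

### B.2 Proof of Lemma 2

By Lemma 8, the small-buffer values satisfy

$$V_1^+\ge V_1^*+\mathbb E_{\pi^*}\sum_h\min\{1,\lambda u_h\},\qquad V_1^-\le V_1^*.$$

This gives the first claim.

Let $\pi$ be greedy for $Q^+$. The same lemma gives

$$V_1^+\le V_1^\pi+\mathbb E_\pi\sum_h(\lambda u_h+2\beta z_h),\qquad V_1^-\ge V_1^\pi-2\beta\,\mathbb E_\pi\sum_hz_h.$$

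Thus $Y_k=\mathbb E_\pi\sum_h(\lambda u_h+4\beta z_h)$ bounds both $\Delta_k$ and the regret of $\pi$.

Now use $\lambda u_h\le4\beta\gamma+\lambda^2u_h^2/(4\beta\gamma)$ and $z_h\le\gamma+z_h\mathbf 1\{z_h>\gamma\}$ to get

$$Y_k\le8\beta H\gamma+\mathbb E_\pi\sum_h\Big[\frac{\lambda^2u_h^2}{4\beta\gamma}+4\beta z_h\mathbf 1\{z_h>\gamma\}\Big].$$

In an improvised episode, $8\beta H\gamma<\Delta_k/2\le Y_k/2$. So $Y_k$ is at most twice the expectation on the right. Summing with Lemma 7 and Cauchy–Schwarz gives the second claim. ∎

### B.3 Proof of Lemma 3

For every $u\ge0$ we have $u\le\min\{1,\lambda u\}/\lambda+\lambda u^2$. In a student episode, Lemmas 1, 2 and 8 therefore give

$$g_k(\pi^*)\le4\beta\,\mathbb E_{\pi^*}U\le4\beta\Big(\frac{16\beta H\gamma}{\lambda}+\lambda H\zeta\Big)=\epsilon.$$

The policy $\pi^*$ survives, because $\overline V^{\pi^*}\ge V_1^*\ge\underline V^{\pi'}$ for all $\pi'$. Every survivor $\pi$ has $\overline V^\pi\ge\underline V^{\pi^*}$. Consequently,

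$$V_1^*(x_k)-V_1^\pi(x_k)\le\overline V^{\pi^*}(x_k)-\underline V^\pi(x_k)\le g_k(\pi^*)+g_k(\pi).\tag{5}$$

Let $q_k$ be the distribution in force in episode $k$, and let $Z$ be the sum of $\exp(G(\pi)/(\epsilon L))$ over the survivors. Initially $Z\le|\Pi|$, and removals only decrease $Z$.

Between consecutive calls, each exponent grows by at most $1$. Since $e^y\le1+2y$ on $[0,1]$, $\log Z$ grows by at most $\frac2{\epsilon L}\sum_k\mathbb E_{\pi\sim q_k}\bar g_k(\pi)$, where the sum is over the student episodes in that interval.

Stop after the last episode in which $\mathcal E_k$ holds, and bound $Z$ below by the term of $\pi^*$. On every sample path,

$$\sum_kg_k(\pi^*)\le2\sum_k\mathbb E_{\pi\sim q_k}g_k(\pi)+\epsilon L\log|\Pi|,\tag{6}$$

with sums over student episodes.

Given the past interaction and $x_k$, the next unused policy on the list has law $q_k$. Combining (5), (6), the bound $g_k(\pi)\le4\beta\,\mathbb E_\pi U$ and Lemma 7 proves the lemma. ∎

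### B.4 Proof of Theorem 2

There are at most $P$ scheduled calls, and Lemma 7 bounds the number of refreshes.

Each stored transition has $z_h^2>1/m$. By Lemma 7, each small buffer thus holds $O(md\iota)$ transitions. Computing $\Delta_k$ and acting requires values only at the stored next states and the states visited. Each $W_h$ is a minimum of $O(dH\iota)$ explicit functions. This gives the bounds on evaluations and arithmetic.

For the regret, add the bounds of Lemmas 1–3, charging $H$ per survey episode. Since $\lambda^2/\gamma=\gamma L/\lambda=\gamma^{1/3}L^{2/3}$,

$$R_K\le C\beta H\sqrt{dK\iota}+C\Big(\frac{H^3\tilde\beta^2d\iota}{\beta}+\beta^2H\ell\Big)\gamma^{1/3}L^{2/3}.$$

The bracket is at most $CH^4(d^6\iota^5+\ell^2)$. Finally, $\gamma^{1/3}=m^{-1/6}$ and $L\le2K/P$. ∎

## C Proofs of Section 5

### C.1 Short messages say little about a random table

**Lemma 4.** *Let $T_1,\dots,T_N$ be i.i.d. finite random tables, independent of side information $Z$. Let $\omega$ be a $B'$-bit function of $(Z,T_1,\dots,T_N)$, and let $j$ be an independent uniform index. A procedure receives $(Z,\omega,j)$ and makes at most $t$ adaptive queries, each to a single table.*

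*Suppose $T_j$ is replaced by an independent copy after $\omega$ is computed. For every $\nu\in[N]$, the joint law of the $j$-th table and the procedure's output changes in total variation by at most $\sqrt{B'/(2\nu)}+2t\nu/N$.*

*Proof.* Generate $j$ as a uniform element of a uniform $\nu$-subset $S\subseteq[N]$. Let $X=(Z,S,(T_i)_{i\notin S})$. Given $X$, the tables in $S$ are independent, so their mutual informations with $\omega$ sum to at most $B'$. By Pinsker's and Jensen's inequalities, resampling $T_j$ changes the law of $(X,j,\omega,T_j)$ by at most $\sqrt{B'/(2\nu)}$.

This tuple determines the run until the procedure first queries $S\setminus\{j\}$. In either experiment the run is independent of $S$ given $j$. Such a query therefore has probability at most $t\nu/N$ in each. ∎

### C.2 Proof of Theorem 3

Every algorithm has regret at least $c\sqrt K$ on some three-armed Bernoulli bandit (Auer et al., 2002). Such a bandit is an instance with one task, three constant policies and two outcome states. Its tables are fixed, so planning calls reveal nothing. This proves the first bound.

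For the second bound, we may now assume $mP^4\log K\le K/C_0$ for a large constant $C_0$. Set

$$\gamma^{-1}=2\big\lceil12\sqrt{m\log K}\big\rceil,\quad L=\Big\lfloor\frac K{8P}\Big\rfloor,\quad n=\big\lfloor(L/\gamma)^{2/3}\big\rfloor,\quad\alpha=\frac1{8\sqrt n}.$$

These definitions replace those of Section 4. For $C_0$ large, $8\gamma^{-2}\le L$, $P\le K^{1/4}$ and $n\ge c\sqrt K$. Hence

$$16(P+5)\le n\le L/2.\tag{7}$$

Let $B'=PB+(2m+2)K$, $t=(m+2)K$, $\nu=B'K^2$ and $N=8t\nu K$. With these values, the error in Lemma 4 is at most $1/K$.

**Tasks and tables.** A task is $w=(p,e,j)\in[N]\times\{0,1\}\times[N]$, and its *cluster* is $(p,e)$. Draw the following independently.

- For each task, draw a uniform sign $\sigma_w$. Then draw $f_w:[\gamma^{-2}]\to\{\pm1\}$ uniformly among the functions with average $\gamma\sigma_w$.
- For each $p$, draw a uniform bit $e_p$ and a uniform key $\kappa_p\in[N]$.

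Call the cluster $(p,e_p)$ *live* and the cluster $(p,1-e_p)$ a *decoy*.

**Dynamics and rewards.** The initial state is $s_0$ and the actions are $0,+1,-1$. The safe action $0$ leads to a sink. A risky action $a=\pm1$ leads to a state $(a,i,y)$. Here $i$ is uniform on $[\gamma^{-2}]$, and $y$ is an independent vector with one independent sign per cluster.

The three actions at $s_0$ have the standard basis vectors as features. Every other state–action pair has the feature of the safe action. Assumption 1 holds with $d=3$.

First-step rewards are zero. For $w=(p,e,j)$, the second-step reward at $(a,i,y)$, under any action, is

$$\tfrac12+\tfrac18\big(af_w(i)-\gamma+y_{p,e}\big).$$

At all other states it is $1/2$. The values of the actions $0,\sigma_w,-\sigma_w$ at $s_0$ are therefore

$$\tfrac12,\qquad\tfrac12+\tfrac18\mathbb Ey_{p,e},\qquad\tfrac12+\tfrac18\mathbb Ey_{p,e}-\tfrac\gamma4.\tag{8}$$

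**Students.** For $(p,\kappa)\in[N]^2$, the policy $\pi_{p,\kappa}$ plays $\sigma_w$ if $\kappa=\kappa_p$ and $w$ lies in the cluster $(p,e_p)$. Otherwise it plays $0$. Then $\ell=\log(2N^4)\le C\log(KB)$.

**Three worlds.** Divide the first $8PL$ episodes into $8P$ blocks of length $L$. Later episodes have nonnegative regret and are ignored. Each block draws an independent uniform $p$, and each episode an independent uniform $j$. A block $b$ will be chosen below.

- In World 0, every block uses its decoy cluster, and all coordinates of $y$ have mean zero.
- World 1 is the same, except that block $b$ uses its live cluster.
- World 2 is World 1, except that the coordinate of $y$ for that live cluster has mean $\alpha$ in all episodes.

By (8), Assumption 3 holds in every realization. In Worlds 0 and 1, any policy with a wrong key is optimal. In World 2, the policy with the correct key for block $b$ is optimal.

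Let $R$ be the larger of the average regrets in Worlds 0 and 2. It suffices to prove $R\ge c\gamma^{1/3}L^{2/3}$.

Draw the pairs $(i,y)$ in advance as a stack, using one per risky play. Given this stack, the agent's coins and the indices $p,j$ drawn so far, the agent's history is described by $B'$ bits. These are $B$ bits per call, two per evaluation, and, in each episode, one for the reward and one for the task's bit $e$.

**Step 1: exploration is costly in World 0.** First consider a procedure that makes at most $m$ queries to a fresh table $f_w$.

Under either value of $\sigma_w$, each newly revealed entry equals $+1$ with conditional probability in $[1/4,3/4]$. The two conditional probabilities differ by at most $2\gamma$. Each increment of the log-likelihood ratio thus has absolute value at most $8\gamma$ and conditional mean at most $22\gamma^2$.

Since $22m\gamma^2\le1/2$, the Azuma–Hoeffding inequality shows that the log-likelihood ratio exceeds $1$ with probability at most $\exp(-1/(512m\gamma^2))\le1/K$. Changing measure and averaging over $\sigma_w$ gives

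$$\Pr(\text{output }\sigma_w)\le3\Pr(\text{output }{-\sigma_w})+1/K.$$

Now fix an episode of World 0. Apply Lemma 4 to the $N$ tables $f_w$ of its cluster, with all other randomness except the current $j$ as side information. Policy evaluations do not depend on these tables, because the cluster is a decoy. The procedure simulates the agent and outputs its first action, or outputs nothing if the agent first makes a planning call. Transferring the last inequality to the real episode gives

$$\Pr(\text{play }\sigma_w\text{ before any call})\le3\Pr(\text{play }{-\sigma_w})+5/K.$$

Each play of $-\sigma_w$ costs $\gamma/4$, and at most $P$ episodes contain a call. The expected number of risky plays in World 0 is therefore at most $P+5+16R/\gamma$.

If $R\ge\gamma n/256$, we are done. Otherwise, by (7), this expectation is at most $n/8$. Choose a block $b$ that contains a call with probability at most $1/8$ in World 0. Define

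$$\mathcal G=\{\text{no call in block }b,\text{ and at most }n\text{ risky plays up to its end}\}.$$

By Markov's inequality, $\Pr_0(\mathcal G)\ge3/4$.

**Step 2: a live block goes unnoticed.** Worlds 0 and 1 coincide before block $b$. Apply Lemma 4 to the tables

$$T_p=\big(e_p,\kappa_p,(f_{(p,e,j)})_{e,j}\big),$$

with the index $p$ of block $b$ as the random index. The side information consists of the earlier indices $p$, all indices $j$, the stack and the agent's coins.

In each world, the procedure reads $e_p$, simulates block $b$ until it ends or a call is made, and reports whether $\mathcal G$ holds. It makes at most $t$ queries, each to one table.

After $T_p$ is resampled, couple the two worlds by flipping its bit $e_p$. The agent then receives identical tasks and rewards. It also receives identical policy outputs, unless it evaluates the policy with the resampled key. That event has probability at most $mK/N\le1/K$. Hence

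$$\Pr\nolimits_1(\mathcal G)\ge\Pr\nolimits_0(\mathcal G)-3/K\ge5/8.$$

**Step 3: the advantage goes unnoticed.** Condition on the tables, tasks and agent's coins. The event $\mathcal G$ then depends only on the first $n$ entries of the stack.

Between Worlds 2 and 1, each entry has Kullback–Leibler divergence at most $\alpha^2$. Pinsker's inequality gives

$$\Pr\nolimits_2(\mathcal G)\ge5/8-\alpha\sqrt n=1/2.$$

On $\mathcal G$, the agent plays the safe action at least $L-n\ge L/2$ times in block $b$. By (8), each such play costs $\alpha/8$ in World 2. Therefore

$$R\ge\frac{\alpha L}{32}\ge\frac{\gamma^{1/3}L^{2/3}}{256}.$$

In both cases, some realization of the instance and task sequence has regret at least $c(m\log K)^{-1/6}(K/P)^{2/3}$. ∎

## D Auxiliary Lemmas

We may assume $\ell\le K$, since otherwise the upper bounds follow from $R_K\le HK$. The event $\mathcal E_k$ states that the inequalities of Lemma 5, and for Algorithm 2 also those of Lemma 6, hold up to the start of episode $k$. These events decrease with $k$, and each has probability at least $1-1/K$.

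**Lemma 5.** *With probability at least $1-2/(3K)$, at all times,*

$$|\widehat{\mathbb P}_hf-\mathbb P_hf|\le\beta u_h,\qquad|\check{\mathbb P}_hf-\mathbb P_hf|\le\beta z_h.$$

*For Algorithm 1, the first inequality holds for every $f=V^Q_{h+1}(\cdot,w)$. For Algorithm 2, both hold for every $f$ that its uses of (1) can produce.*

*Proof.* We use Lemma D.4 of Jin et al. (2020). Let $\phi_\tau$ be predictable with norm at most $1$, and let $M_k=I+\sum_{\tau\le k}\phi_\tau\phi_\tau^\top$. Consider a class of functions bounded by $2H$ with sup-norm $\varepsilon$-covering number $\mathcal N_\varepsilon$. Let $\eta_\tau(f)$ be $f$ at the next state minus its conditional mean. That lemma states that, with probability at least $1-\delta$, for all $k$ and $f$,

$$\Big\|\sum_{\tau\le k}\phi_\tau\eta_\tau(f)\Big\|^2_{M_k^{-1}}\le16H^2\Big[\frac d2\log(1+k)+\log\frac{\mathcal N_\varepsilon}\delta\Big]+8k^2\varepsilon^2.$$

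Take $\varepsilon=1/K$ and $\delta=1/(3HK)$. For the small buffer, set $\phi_\tau=0$ on discarded transitions. This choice is predictable.

The regression error at $\phi$ equals $\phi^\top M_k^{-1}\big(\sum_\tau\phi_\tau\eta_\tau(f)-\theta_f\big)$, where $\theta_f=\sum_sf(s)\mu_h(s)$ has norm at most $2H\sqrt d$. It remains to bound the covering numbers.

For Algorithm 1, $\log\mathcal N_\varepsilon\le\ell$. For Algorithm 2, every $f$ is obtained from

$$\operatorname{clip}\big(r_{h+1}(\cdot,\cdot,w)+\langle\theta,\phi\rangle\pm\|M\phi\|_2+\min\{1,\|M'\phi\|_2\}\big)$$

by maximizing over actions or by substituting a policy of $\Pi$. The expression is $1$-Lipschitz in each of $\theta,M,M'$, and their norms are at most $c_\beta(3dHK)^C$. Thus $\log\mathcal N_\varepsilon\le\ell+Cd^2(\iota+\log c_\beta)$. A large enough $c_\beta$ completes the proof. ∎

**Lemma 6.** *With probability at least $1-1/(3K)$, the following holds at every refresh and every $h$. If $f$ is a possible value of $W_{h+1}$, and $\mathbb P_hf(s_h^\tau,a_h^\tau)\le\sigma_h^\tau$ for all earlier $\tau$, then $|\widetilde{\mathbb P}_hf-\mathbb P_hf|\le\tilde\beta v_h$.*

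*Proof.* By (2) and Lemma 7, such functions take values in $[0,1]$ and are described by $O(dH\iota)$ groups of $O(d^2)$ polynomially bounded Lipschitz parameters. Their log covering number at scale $K^{-2}$ is at most $Cd^3H\iota(\iota+\log c_\beta)$.

For $\|y\|_2\le1$, let $c_\tau$ be the projection of $\langle y,\phi_h^\tau\rangle/\sigma_h^\tau$ onto $[-1,1]$. Write $p_\tau=\mathbb P_hf(s_h^\tau,a_h^\tau)$ and $\eta_\tau=f(s_{h+1}^\tau)-p_\tau$. The conditional variance of $\eta_\tau$ is at most $p_\tau$.

Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp\sum_\tau(c_\tau\eta_\tau-c_\tau^2p_\tau)$ is a supermartingale for fixed $y$ and $f$. Apply Ville's inequality and a union bound over $h$ and over $K^{-2}$-nets of $y$ and $f$. As $\sigma_h^\tau\ge1/K$, passing to the nets changes each summand by $O(1/K)$. With the stated probability, for all times, $y$ and $f$,

$$\sum_\tau c_\tau\eta_\tau\le\sum_\tau c_\tau^2p_\tau+Cd^3H\iota(\iota+\log c_\beta).$$

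Now suppose $\|y\|_{\Sigma_h}\le1$. Snapshots only grow, so $|\langle y,\phi_h^\tau\rangle|\le\|\phi_h^\tau\|_{\Sigma_h^{-1}}\le\sigma_h^\tau$. The projection is therefore inactive. The hypothesis on $f$ gives

$$\sum_\tau c_\tau^2p_\tau\le\sum_\tau\langle y,\phi_h^\tau\rangle^2/\sigma_h^\tau\le1.$$

Taking the supremum over $y$ bounds $\|\sum_\tau\phi_h^\tau\eta_\tau/\sigma_h^\tau\|_{\Sigma_h^{-1}}$. Regularization adds at most $\sqrt d$, as in Lemma 5. The total is at most $\tilde\beta$ for large $c_\beta$. ∎

**Lemma 7.** *Algorithm 1 has at most $1+dH\log_2(1+K)$ refreshes, and Algorithm 2 has at most $1+3dH\log_2(1+K)$. For each $h$, on every sample path, the following sums at the visited pairs are at most $Cd\iota$:*

$$\sum_ku_h^2,\qquad\sum_kv_h^2/\sigma_h,\qquad\sum_kz_h^2\mathbf 1\{z_h>\gamma\}.$$

*In particular, $\sum_kU\le CH\sqrt{dK\iota}$.*

*Proof.* We have $\det\Lambda_h^k,\det\Gamma_h\le(1+K)^d$ and $\det\Sigma_h^k\le(1+K)^{2d}$. Each refresh after the first at least doubles the product of the snapshot determinants. This gives the counts.

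Adding $yy^\top$ to a positive definite matrix $M$ increases its log determinant by $\log(1+\|y\|_{M^{-1}}^2)$. This is at least $\frac12\|y\|^2_{M^{-1}}$ when $\|y\|_{M^{-1}}\le1$. The condition holds in all three cases, since $\|\phi\|_2\le1$ and $v_h^2/\sigma_h\le v_h\le1$.

Between refreshes, $\Lambda_h^k\preceq2\Lambda_h$ and $\Sigma_h^k\preceq2\Sigma_h$, so using snapshots costs a factor of $2$. Telescoping gives the three bounds, and Cauchy–Schwarz gives the last claim. ∎

**Lemma 8.** *Suppose $|\mathbb B_hV_{h+1}^\pm-\mathbb P_hV_{h+1}^\pm|\le\beta\omega_h$ in (1). Let $V^\pi_\rho$ be the first-step value of $\pi$ for the reward $\rho$. Then $V_1^-\le V^\pi_\rho\le V_1^+$ in the policy form, and $V_1^-\le\max_\pi V^\pi_\rho\le V_1^+$ in the control form. Moreover,*

$$V_1^+\le V^\pi_\rho+2\beta\,\mathbb E_\pi\sum_h\omega_h,\qquad V_1^-\ge V^\pi_\rho-2\beta\,\mathbb E_\pi\sum_h\omega_h.$$

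*In the policy form, both hold for the given $\pi$. In the control form, the first holds for the greedy policy of $Q^+$, and the second for every policy.*

*Proof.* Put $T_hV=\rho_h+\mathbb P_hV\ge0$. The hypothesis gives

$$\min\{2H,T_hV^+_{h+1}\}\le Q_h^+\le T_hV^+_{h+1}+2\beta\omega_h,$$

$$\min\{2H,T_hV^-_{h+1}-2\beta\omega_h\}\le Q_h^-\le T_hV^-_{h+1}.$$

True values are at most $2H$, so backward induction gives the orderings. It also gives $T_hV^-_{h+1}\le2H$, which removes the minimum in the second line. Unrolling the upper bound on $Q_h^+$ and the lower bound on $Q_h^-$ along $\pi$ gives the remaining inequalities. ∎
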